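# EXACT CONDITIONS FOR THE CONVERGENCE OF SEQUENTIAL REPRODUCTIVE PLANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential reproductive plan selects strategies with probabilities proportional to weights, and multiplies the weights by factors determined by the payoffs it observes. Martin (1973) proved that the SR1 plan converges over a finite restricted arena, where some strategy has summable shortfalls from the best available payoff.

We replace this sufficient condition by an exact one. For every finite deterministic problem basis and every set of strategies, an explicit test decides whether the probability of convergence to the set is one, zero, or strictly between. All three cases occur.

Against finitely many uniformly inferior strategies, a shortfall of $o(1/\log n)$ at the $n$th use is enough for convergence. Against infinitely many, the threshold is $n^{-1/(3+\theta)}$, where $\theta$ is the exploration parameter. Both thresholds are sharp.

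We also treat random payoffs with any finite number of strategies. SR1 plans do not converge. Plans based on sample means do, contrary to Martin's Theorem 4.31, and their use of inferior strategies obeys a law of the iterated logarithm.

## CHAPTER 1. INTRODUCTION

Holland (1970) introduced reproductive plans to isolate one step of genetic adaptation, the copying of structures in proportion to their performance. A plan tests one strategy at a time and compares its payoff with a standard. A strategy that falls short loses weight relative to the others. From time to time a new strategy is introduced. The basic question is whether the probability of selecting a good strategy tends to one.

Martin (1973) answered this question for a finite restricted arena. There the payoffs are deterministic and some strategies have finite total shortfall. Her Theorem 3.21 shows that the SR1 plan converges to those strategies, and her Theorem 3.16 shows that its loss is nevertheless infinite. The convergence proof uses the fact that the suitably normalized weights of good strategies have positive limits. Outside an arena all these weights tend to zero, and the argument gives no information.

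For random payoffs and two strategies, Martin used the theory of additive learning models due to Lamperti and Suppes (1960) and Norman (1970). She proposed the extension to more strategies as further work.

We know of no later sharpening of her theorems. The closest later work concerns urns with nonlinear feedback, since a finite deterministic plan is such an urn once every strategy has been tried. The standard tool is Rubin's exponential embedding, published in Davis (1990) and related to the construction of Athreya and Karlin (1968). Gottfried and Grosskinsky (2023) use it to study monopoly and limiting proportions for general feedback functions, including decreasing ones. Kaur (2018) studies decreasing feedback that depends on the proportions. These results describe how often each colour is drawn. Martin's question concerns the drawing probability itself, which can fail to converge even when the proportion of good selections tends to one.

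We borrow from the urn literature both the embedding and the idea of comparing it with a deterministic clock. When the multiplicative factors are independent and identically distributed, an embedded weight is a self-similar Markov process in the sense of Lamperti (1972). Iterated logarithm laws for such processes are known; see Chaumont and Pardo (2006) and Pardo (2006). Our main estimates are for arbitrary deterministic factors.

Chapter 2 describes the plans and their embedding. Chapter 3 contains the main result, Theorem 3.9, and the results for infinite strategy sets. Chapter 4 treats random payoffs.

## CHAPTER 2. REPRODUCTIVE PLANS

We recall Martin's definitions, keeping only the features that affect the selection probabilities.

**Definition 2.1:** A *problem basis* consists of a set $S$ of strategies and, for $s\in S$ and $n\ge1$, the payoff $\mu_s(n)$ of $s$ at its $n$th use. All payoffs lie in a finite interval $[\mu_-,\mu_+]$, with $\mu_-<\mu_+$.

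The basis is *deterministic* if the payoffs are constants. We then put $\mu_n^*=\sup_s\mu_s(n)$ and call $d_{s,n}=\mu_n^*-\mu_s(n)$ the *shortfall*.

The basis is *pure* if the payoffs are independent and, for each $s$, identically distributed with mean $\rho_s$ and variance $\sigma_s^2>0$. We then put $\mu_n^*=\rho^*=\sup_s\rho_s$.

**Definition 2.2:** Fix $\theta>0$, $k_2>0$ and $k_1$ with $k_1+\mu_->1$. Put $g(x)=(x+k_1)^{k_2}$. A *sequential reproductive plan* proceeds as follows at step $t=1,2,\dots$, when $N$ strategies have been tried.

1. If an untried strategy remains, then with probability $(N+1)^{-1-\theta}$ a new strategy is drawn, given weight $(N+1)^{-1-\theta}$, and selected.
2. If no new strategy is drawn, an old one is selected with probability proportional to its weight.
3. Suppose the selected strategy $s$ is being used for the $n$th time. Its weight is multiplied by $g(x_{s,n})$, and every other weight by $g(x^*_{s,n})$.

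The law of a new strategy depends only on the set already tried. For finite $S$ we assume that every strategy has positive initial probability, so that every order of entry is possible. For infinite $S$, subsets of $S$ and the maps $s\mapsto\mu_s(n)$ are assumed measurable.

**Definition 2.3:** The plans SR1a and SR1b use $x_{s,n}=\mu_s(n)$. The plans SR3A and SR3B use the sample mean $x_{s,n}=n^{-1}\sum_{k\le n}\mu_s(k)$. In SR1a and SR3A, $x^*_{s,n}=\mu_n^*$. In SR1b and SR3B, $x^*_{s,n}=\max(\mu_n^*,x_{s,n})$. Over a deterministic basis SR1a and SR1b coincide and are called SR1.

**Definition 2.4:** Let $P_{s,t}$ be the conditional probability, given the past, of selecting $s$ at step $t$. The plan *converges to* $H\subset S$ if the conditional probability of selecting a member of $H$ tends to one. We write $\pi(H)$ for the probability of this event.

Further notation is collected here.

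| Symbol | Meaning |
|---|---|
| $B$ | $S-H$ |
| $s_j,\ t_j$ | the $j$th strategy to enter, and the step at which it enters |
| $w(s,t)$ | the number of uses of $s$ up to and including step $t$ |
| $\gamma,\ \Gamma,\ \beta$ | $g(\mu_-)$, $g(\mu_+)$ and $\gamma/\Gamma$; thus $\gamma>1$ and $\beta<1$ |
| $a_{s,n}$ | the penalty $\log\big(g(x^*_{s,n})/g(x_{s,n})\big)$ |
| $A_s(n),\ f_s(n)$ | $\sum_{q=2}^n a_{s,q}$ and $e^{-A_s(n)}$; thus $f_s(1)=1$ |
| $G(t)$ | the product of the factors $g(x^*)$ from steps $1,\dots,t$ |

We have $t_1=1$. The gaps $t_j-t_{j-1}$ are independent geometric variables with means $j^{1+\theta}$, and are independent of the sequence $(s_j)$. For infinite $S$, Kolmogorov's strong law gives

$$t_j\sim j^{2+\theta}/(2+\theta)\quad\text{a.s.}\tag{2.5}$$

Divide all weights after step $t$ by $G(t)$. The resulting *reduced weight* of $s_j$ is $c_jf_{s_j}(w(s_j,t))$, where $c_j=j^{-1-\theta}g(x_{s_j,1})/G(t_j)$. Hence

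$$j^{-1-\theta}\Gamma^{-t_j}\le c_j\le\Gamma\gamma^{-t_j},\qquad c_j/c_i\le\Gamma\gamma^{-(t_j-t_i)}\quad(i<j).\tag{2.6}$$

**Definition 2.7:** For each strategy that enters, take standard exponential variables $E_{s,n}$, independent of one another, of the payoffs, and of the entry data $(s_j,t_j)$. Put

$$T_s(n)=\sum_{k=1}^n\frac{E_{s,k}}{f_s(k)},\qquad X_s(u)=f_s(n)\quad\text{for }T_s(n-1)\le u<T_s(n).$$

For finite $J$ write $X_J=\sum_{s\in J}X_s$.

In every case considered below, $f_s(n)\le1$ infinitely often, so $T_s(n)\to\infty$ a.s. The next lemma is Rubin's construction with entries added.

**Lemma 2.8:** Suppose that $S$ is finite and every $T_s(n)\to\infty$, or that the plan is an SR1 over a deterministic basis. The plan can be run in a continuous time $u$ so that $s_j$ enters at a time $u_j$ and the reduced weight of any set $J$ is

$$R_J(u)=\sum_{j:\ s_j\in J,\ u_j\le u}c_jX_{s_j}\big(c_j(u-u_j)\big).$$

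Almost surely $\sum_jc_ju_j<\infty$, and the plan converges to $H$ if and only if $R_B(u)/R_H(u)\to0$.

*Proof:* Let step $t_j$ take no time, and let it start a clock that rings at the times $u_j+T_{s_j}(n)/c_j$, $n\ge1$. Every other step waits for the next ring and selects the owner of that clock. By lack of memory, the selection probabilities are proportional to the reduced weights.

Only finitely many rings occur in bounded time. This is assumed in the finite case. In the deterministic case it holds because the total rate is at most $\sum c_j\le\Gamma/(\gamma-1)$.

The unreduced weight of $s_1$ after step $t$ is at least $\gamma^t$. The entry of $s_j$ therefore changes the weight share of any set by at most $\Gamma\gamma^{-t_j}$. These bounds are summable, so states of zero duration do not affect limits. The probability of drawing a new strategy also tends to zero. This proves the equivalence.

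Finally, $\gamma^t/G(t)$ is nonincreasing. So between steps $1$ and $t_j$ the total reduced weight is at least $\gamma^{t_j}/G(t_j)$. Each waiting time is a standard exponential variable $\xi_t$ divided by the total reduced weight; put $\xi_t=0$ at entries. Since $c_j\le\Gamma/G(t_j)$,

$$\sum_jc_ju_j\le\Gamma\sum_{m\ge1}\gamma^{-m}\sum_{t\le m}\xi_t .$$

The right side has finite mean. ∎

A plan keeps the accumulated penalties nearly level. Put $\bar A_s(n)=\max_{k\le n}A_s(k)$.

**Lemma 2.9:** If $S$ is finite, then a.s. for all $s,s'$,

$$\big|\bar A_s(w(s,t))-\bar A_{s'}(w(s',t))\big|\le2\log t+O(1).$$

*Proof:* The probability that step $t$ selects an old strategy with weight share below $t^{-2}$ is at most $|S|t^{-2}$. By Borel–Cantelli this happens only finitely often. The penalties are bounded, so at every late step $t$ that selects $s$,

$$A_s(w(s,t))\le A_{s'}(w(s',t))+2\log t+O(1).$$

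Take the maximum over the steps up to $t$, and then exchange $s$ and $s'$. ∎

## CHAPTER 3. DETERMINISTIC PROBLEM BASES

Throughout this chapter the plan is an SR1 over a deterministic basis, and $H$ and $B$ are nonempty. We have

$$\frac{k_2\,d_{s,n}}{\mu_++k_1}\le a_{s,n}\le k_2\,d_{s,n},\qquad \beta f_s(n)\le f_s(n+1)\le f_s(n).\tag{3.1}$$

In particular each $X_s$ is nonincreasing. The proofs use nothing about $\mu_n^*$ except $\mu_s(n)\le\mu_n^*\le\mu_+$, so strategies that can never be drawn may be deleted.

Martin's *arena set* is $S_E=\{s:\sum_nd_{s,n}<\infty\}$. The basis is an *arena* if this set has positive initial probability. Lemma 2.9 and (3.1) immediately bound the growth of the loss that she proved infinite.

**Corollary 3.2:** If $S$ is finite, then a.s.

$$\sum_s\sum_{n\le w(s,t)}d_{s,n}=O\Big(\log t+\min_s\sum_{n\le t}d_{s,n}\Big).$$

In an arena this loss is $O(\log t)$.

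### Section I: Finite Strategy Sets

The convergence test uses the function obtained from $X_s$ by replacing every exponential variable by its mean.

**Definition 3.3:** Put $m_s(n)=\sum_{k=1}^n1/f_s(k)$. The *profile* of $s$ is

$$r_s(u)=f_s(n)\quad\text{for }m_s(n-1)\le u<m_s(n),$$

where, explicitly,

$$f_s(n)=\prod_{q=2}^n\left(\frac{\mu_s(q)+k_1}{\mu_q^*+k_1}\right)^{k_2}.$$

For finite $J$ write $r_J=\sum_{s\in J}r_s$.

**Definition 3.4:** The *lag* of $H$ is

$$\kappa(H)=\inf\{\kappa>0:\ r_B(\kappa u)/r_H(u)\to0\text{ as }u\to\infty\},$$

with $\inf\emptyset=\infty$. The set $H$ is *steady* if

$$\int_1^\infty e^{-\varepsilon u\,r_H(u)}\,\frac{du}{u}<\infty\qquad\text{for every }\varepsilon>0.$$

Since $r_H$ is nonincreasing, $H$ is steady exactly when $\sum_k\exp(-\varepsilon2^kr_H(2^k))<\infty$ for every $\varepsilon>0$. This implies $u\,r_H(u)\to\infty$.

The lag compares the typical weights of $H$ and $B$. Steadiness concerns the rare occasions when a member of $B$ is left unselected, and hence unpenalized, for unusually long.

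The following estimates for a single clock are proved in Appendix A.

**Lemma 3.5:** Let $K=27/\beta$. For every strategy $s$:

(a) $u\,r_s(u)\ge\beta$ for $u\ge1$.

(b) For all $u>0$,

$$\mathbb E\,e^{uX_s(6u)}\le e^{Ku\,r_s(u)},\qquad \mathbb E\,e^{-uX_s(u/4)}\le e^{-u\,r_s(u)/K}.$$

(c) Let $h$ be positive, nonincreasing and nonrandom. If a.s. $X_s(u)\le h(u)$ for all large $u$, then $\int_1^\infty\exp(-\beta^{-2}u\,h(u))\,du/u<\infty$.

By independence, (b) also holds for $X_J$ and $r_J$ when $J$ is finite. The inequalities of Jensen and Markov then give

$$\mathbb E X_J(6u)\le Kr_J(u),\qquad \mathbb P\{X_J(6u)\ge Kr_J(u)+z\}\le e^{-uz},\tag{3.6}$$

$$\mathbb P\{X_J(u/4)\le r_J(u)/(2K)\}\le e^{-u\,r_J(u)/(2K)}.\tag{3.7}$$

In particular $X_J(6u)\le2Kr_J(u)$ with probability at least $1/2$.

**Lemma 3.8:** Let $S$ be finite, and put

$$\kappa^*=\inf\{\kappa>0:X_B(\kappa u)/X_H(u)\to0\}.$$

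Then $\kappa^*$ is a.s. a constant in $[0,\infty]$, and:

(a) $\kappa(H)\le24\kappa^*$.

(b) If $\kappa^*<\infty$, then $H$ is steady.

(c) If $H$ is steady, then $\kappa^*\le48\kappa(H)$.

*Proof:* Changing finitely many $E_{s,n}$ translates each $X_s$, at large times, by a constant. By monotonicity, an arbitrarily small increase of $\kappa$ absorbs these translations. So $\kappa^*$ is unchanged, and Kolmogorov's zero-one law applies.

(a) Let $0<\kappa<\kappa(H)$. There are $\delta>0$ and $v_n\to\infty$ with $r_B(\kappa v_n)\ge\delta r_H(v_n)$. Consider the independent events

$$X_B(\kappa v_n/4)\ge r_B(\kappa v_n)/(2K),\qquad X_H(6v_n)\le2Kr_H(v_n).$$

For large $n$ the first has probability at least $1-e^{-\beta/(2K)}$, by (3.7) and Lemma 3.5(a). The second has probability at least $1/2$. When both occur,

$$X_B(\kappa v_n/4)/X_H(6v_n)\ge\delta/(4K^2).$$

Thus $X_B(\kappa u/24)/X_H(u)$ does not tend to zero in probability, and $\kappa^*\ge\kappa/24$.

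(b) Fix $s\in B$ and $\kappa>\kappa^*$. For every $\varepsilon>0$, a.s. $X_s(u)\le\varepsilon X_H(u/\kappa)$ for all large $u$. Condition on $X_H$, which is independent of $X_s$, and apply Lemma 3.5(c). After a change of variable we obtain

$$I_\varepsilon=\int_1^\infty e^{-\varepsilon uX_H(6u)}\,\frac{du}u<\infty\quad\text{a.s., for every }\varepsilon>0.$$

Choose $M$ with $\mathbb P(I_\varepsilon\le M)\ge3/4$. For each $u$, the events $I_\varepsilon\le M$ and $X_H(6u)\le2Kr_H(u)$ occur together with probability at least $1/4$. Hence

$$M\ge\mathbb E[I_\varepsilon;\,I_\varepsilon\le M]\ge\frac14\int_1^\infty e^{-2K\varepsilon u\,r_H(u)}\,\frac{du}u .$$

Since $\varepsilon$ is arbitrary, $H$ is steady.

(c) Let $\kappa>\kappa(H)$ and $\varepsilon>0$. By (3.6), (3.7), steadiness and Borel–Cantelli, a.s. for all large $u$ of the form $2^k$,

$$X_B(6\kappa u)\le Kr_B(\kappa u)+\varepsilon r_H(u),\qquad X_H(u/4)\ge r_H(u)/(2K).$$

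For $v\in[u/8,u/4]$, monotonicity gives

$$\frac{X_B(48\kappa v)}{X_H(v)}\le2K^2\,\frac{r_B(\kappa u)}{r_H(u)}+2K\varepsilon .$$

These intervals cover all large $v$. Let $k\to\infty$ and then $\varepsilon\to0$ to obtain $\kappa^*\le48\kappa$. ∎

We can now prove the main theorem. It assumes neither an arena nor any regularity of the payoff sequences.

**Theorem 3.9:** For an SR1 plan over any finite deterministic problem basis, and any nonempty proper subset $H$ of $S$:

(a) $\pi(H)=1$ if and only if $H$ is steady and $\kappa(H)=0$.

(b) $0<\pi(H)<1$ if and only if $H$ is steady and $0<\kappa(H)<\infty$.

(c) $\pi(H)=0$ in all other cases.

*Proof:* Let $b_-,b_+$ be the least and greatest $c_j$ with $s_j\in B$. Define $h_-,h_+$ in the same way for $H$. For large $u$ we have $u/2\le u-u_j\le u$ for all $j$. So, for a finite random constant $C$ and all large $u$,

$$C^{-1}\frac{X_B(b_+u)}{X_H(h_-u/2)}\le\frac{R_B(u)}{R_H(u)}\le C\,\frac{X_B(b_-u/2)}{X_H(h_+u)}.$$

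These inequalities hold path by path, so the dependence of the $c_j$ on the clocks does not matter. By Lemma 2.8, outside a null set,

$$b_-/h_+>2\kappa^*\ \Longrightarrow\ \text{convergence to }H\ \Longrightarrow\ 2b_+/h_-\ge\kappa^* .$$

Therefore $\kappa^*=0$ gives $\pi(H)=1$, and $\kappa^*=\infty$ gives $\pi(H)=0$.

Suppose $0<\kappa^*<\infty$, and let $L$ be large. With positive probability, all of $B$ enters first and at least $L$ steps pass before the next entry. By (2.6) we then have $b_-/h_+\ge\gamma^L/\Gamma>2\kappa^*$, so the plan converges to $H$. With positive probability the same happens with $H$ entering first. Then $2b_+/h_-\le2\Gamma\gamma^{-L}<\kappa^*$, so the plan does not converge to $H$. Hence $0<\pi(H)<1$.

It remains to translate the conditions on $\kappa^*$. By Lemma 3.8, $\kappa^*=0$ exactly when $H$ is steady and $\kappa(H)=0$. Likewise $\kappa^*<\infty$ exactly when $H$ is steady and $\kappa(H)<\infty$. ∎

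Martin's Theorem 3.21 is the case $H=S_E$. There $r_H$ is bounded away from zero and $r_B\to0$, so (a) applies. We next work out the test in cases where every weight may tend to zero.

**Definition 3.10:** A set $B$ is *uniformly inferior* if there are $L$ and $\delta>0$ such that $\sum_{q=n+1}^{n+L}d_{s,q}\ge\delta$ for all $s\in B$ and $n\ge0$.

Any shortfall sequences with values in $[0,\mu_+-\mu_-]$ can be realized in a problem basis. It suffices to add two strategies that pay $\mu_+$ and $\mu_-$ alternately, in opposite phases. This pair is uniformly inferior and makes $\mu_n^*=\mu_+$.

**Lemma 3.11:** Let $\psi(n)$ be $1$, $\log n$, or $n^\alpha$ with $0<\alpha<1$. Define $n=n(u)$ by $m_s(n-1)\le u<m_s(n)$.

(a) If $d_{s,q}\psi(q)\to0$, then $u\,r_s(u)/\psi(n)\to\infty$ and $\log u=O(n/\psi(n))$.

(b) If $\liminf_q d_{s,q}\psi(q)>0$, then $u\,r_s(u)=O(\psi(n))$ and $n/\psi(n)=O(\log u)$.

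(c) If $B$ is uniformly inferior, then $u\,r_s(u)$ is bounded uniformly in $u>0$ and $s\in B$.

*Proof:* We use (3.1) together with the bounds

$$\sum_{k<n}\frac{f_s(n)}{f_s(k)}\le u\,r_s(u)\le\sum_{k\le n}\frac{f_s(n)}{f_s(k)}$$

and, for $n\ge2$,

$$A_s(n-1)\le\log u\le A_s(n)+\log n .$$

In (a), for each fixed $M$ the last $\lceil M\psi(n)\rceil$ terms of the first sum tend uniformly to one. Also $A_s(n)=O(n/\psi(n))$.

In (b), $f_s(n)/f_s(k)\le Ce^{-c(n-k)/\psi(n)}$ for large $n$ and all $k\le n$, with constants $c,C>0$. Summing over $k$ gives the first claim. Taking $k=1$ gives the second.

In (c), $f_s(n)/f_s(k)\le e^{-c\lfloor(n-k)/L\rfloor}$ with $c>0$ independent of $s$. ∎

**Corollary 3.12:** Let $S$ be finite and $B$ uniformly inferior. Then $\pi(H)=1$ if $H$ is steady, and $\pi(H)=0$ otherwise. In particular:

(a) If $d_{s,n}=o(1/\log n)$ for some $s\in H$, then $\pi(H)=1$.

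(b) If $\liminf_n d_{s,n}\log n>0$ for every $s\in H$, then $\pi(H)=0$.

*Proof:* For each $\kappa>0$ the function $u\,r_B(\kappa u)$ is bounded. Steadiness therefore implies $\kappa(H)=0$, and Theorem 3.9 gives the first statement.

In case (a), Lemma 3.11 gives $u\,r_H(u)/\log\log u\to\infty$, so $H$ is steady. In case (b), it gives $u\,r_H(u)\le C\log\log u$ for large $u$. The integral in Definition 3.4 then diverges for $\varepsilon=1/C$. ∎

For instance, let $H=\{s\}$ with $d_{s,n}\sim c/\log n$, $c>0$. By Corollary 3.2 the members of $B$ are used only $O(t/\log t)$ times in $t$ steps. The proportion of good selections thus tends to one, but a.s. the plan does not converge to $H$.

**Example 3.13:** Case (b) of Theorem 3.9 occurs. Take $\beta\le1/2$ and $H=\{1\}$. Let $B$ consist of a strategy $2$ and the alternating pair described above. Let $f_1$ and $f_2$ run through $1,\frac12,\frac14,\dots$, taking each value once, with the following exceptions for $k\ge1$:

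- $f_1$ takes the value $2^{-k^2}$ exactly $2^{2k^2}$ times.
- $f_2$ takes the value $2^{-k^2-k}$ exactly $2^{2k^2-k}$ times.

Both profiles leave their $k$th plateau, and reach the next, at times $(1+o(1))2^{3k^2}$.

Suppose $2^{-(k+1)^2}\le r_1(u)<2^{-k^2}$ with $k$ large. Then $u\,r_1(u)\ge2^{k^2}$ and $\log u=O(k^2)$. So $H$ is steady, and the alternating pair does not affect its lag. For fixed $\kappa>1$ we also have $r_2(\kappa u)\le2^{-k-1}r_1(u)$.

For fixed $\kappa<1$ and $u=2^{3k^2}/\sqrt\kappa$, we have instead $r_2(\kappa u)=2^{k+1}r_1(u)$ for large $k$. Hence $\kappa(H)=1$ and $0<\pi(H)<1$.

### Section II: Infinite Strategy Sets

When $S$ is infinite, the good strategies compete with a growing number of others. The number whose weights matter at time $u$ turns out to be of order

$$\ell(u)=(\log u)^{1/(2+\theta)}.$$

**Lemma 3.14:** Let $S$ be infinite, $J\subset S$ and $y>0$.

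(a) If $v\,r_s(v)\le y$ for all $s\in J$ and $v>0$, then a.s. $uR_J(u)=O(\ell(u))$.

(b) Suppose $v\,r_s(v)\ge y$ for all $s\in J$ and $v\ge v_0$. Suppose also that a.s. $\{j:s_j\in J\}$ has lower density at least $p>0$. Then a.s.

$$\liminf_{u\to\infty}uR_J(u)/\ell(u)\ge cpy,$$

where $c>0$ depends only on $\theta,\gamma,\Gamma$.

*Proof:* Condition on the entry data $(s_j,t_j)$, which we may assume satisfy (2.5). The numbers $c_j$ and $u_j$ are then determined by the clocks of $s_1,\dots,s_{j-1}$. The clock of $s_j$ is independent of these. We may therefore apply Lemma 3.5(b) at the argument $c_ju$, conditioning on one clock after another.

(a) Put $V(u)=\sum_{j:\,s_j\in J}c_ju\,X_{s_j}(6c_ju)$. Since $r_s\le1$, successive conditioning, (2.6) and monotone convergence give

$$\log\mathbb E\,e^{V(u)}\le K\sum_j\min(y,\Gamma\gamma^{-t_j}u)\le C\ell(u)$$

for large $u$. For the last inequality, (2.5) shows that $O(\ell(u))$ indices have $\gamma^{t_j}\le u$. The remaining terms sum to at most $\Gamma\gamma/(\gamma-1)$.

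Thus $\mathbb P\{V(u)>(C+1)\ell(u)\}\le e^{-\ell(u)}$, which is summable along $u=2^k$. For $v\in[7u,14u]$, separate the terms of $R_J(v)$ with $u_j\le u$ from the others. This gives

$$uR_J(v)\le V(u)+\sum_jc_ju_j .$$

Borel–Cantelli and Lemma 2.8 complete the proof of (a).

(b) Let $I(u)$ be the set of $j$ with $s_j\in J$ and $j^{1+\theta}\Gamma^{t_j}\le\sqrt u$. By (2.5), $|I(u)|\ge c'p\,\ell(u)$ for large $u$, where $c'>0$ depends only on $\theta$ and $\Gamma$. By (2.6), $c_j\ge u^{-1/2}$ for $j\in I(u)$. So $c_ju\ge v_0$ for these $j$ when $u$ is large.

Put $W(u)=\sum_{j\in I(u)}c_ju\,X_{s_j}(c_ju/4)$. Successive conditioning gives $\mathbb E\,e^{-W(u)}\le e^{-y|I(u)|/K}$. By Borel–Cantelli, a.s.

$$W(u)\ge y|I(u)|/(2K)\quad\text{for all large }u=2^k.$$

For large $u$, every $j\in I(u)$ has $u_j\le\sqrt u\sum_ic_iu_i\le u/8$. Therefore $vR_J(v)\ge W(u)/8$ for all $v\in[u/8,u/4]$, which proves (b). ∎

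**Theorem 3.15:** Consider an SR1 plan over a deterministic basis with $S$ infinite.

(a) The plan converges to $S_E$ a.s. on the event that some member of $S_E$ is drawn.

(b) Let $B$ be uniformly inferior. Let $H$ be finite, with each member a.s. drawn eventually. Then $\pi(H)=1$ if $u\,r_H(u)/\ell(u)\to\infty$, and $\pi(H)=0$ otherwise. In particular:

- $\pi(H)=1$ if $d_{s,n}=o(n^{-1/(3+\theta)})$ for some $s\in H$.
- $\pi(H)=0$ if $\liminf_n n^{1/(3+\theta)}d_{s,n}>0$ for every $s\in H$.

(c) Let $B$ be uniformly inferior. Suppose the new strategies are independent draws from an atomless distribution that gives positive mass to $H_0=\{s:d_{s,n}\to0\}$. Then $\pi(H)=1$.

*Proof:* (a) A member of $S_E$ keeps a reduced weight bounded away from zero. For $s\notin S_E$ we have $X_s(u)\to0$. Since $\sum c_j<\infty$, dominated convergence gives $R_{S-S_E}(u)\to0$.

(b) By Lemmas 3.5(a) and 3.11(c), both parts of Lemma 3.14 apply to $B$. So a.s. $uR_B(u)/\ell(u)$ is eventually bounded above and away from zero. For a finite random $C$ and large $u$,

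$$C^{-1}X_H(Cu)\le R_H(u)\le CX_H(u/C).$$

Since $\ell$ varies slowly, convergence to $H$ is a.s. equivalent to $uX_H(u)/\ell(u)\to\infty$.

If $u\,r_H(u)/\ell(u)\to\infty$, the bounds (3.7) are summable along $u=2^k$. Borel–Cantelli and monotonicity then give $uX_H(u)/\ell(u)\to\infty$ a.s.

Otherwise (3.6) shows that $\mathbb E[uX_H(6u)/\ell(u)]$ is bounded along a sequence tending to infinity. By Fatou's lemma, $\liminf uX_H(u)/\ell(u)<\infty$ a.s.

The two special cases follow from Lemma 3.11 with $\psi(n)=n^{1/(3+\theta)}$, because $(n/\psi(n))^{1/(2+\theta)}=\psi(n)$.

(c) Note that $H_0\subset H$, and let its mass be $2p$. By Lemma 3.11(a) with $\psi=1$, we have $v\,r_s(v)\to\infty$ for every $s\in H_0$. Given $y$, we can therefore choose $v_0$ so that

$$J=\{s\in H_0:\ v\,r_s(v)\ge y\text{ for all }v\ge v_0\}$$

has mass at least $p$. The strong law and Lemma 3.14(b) give $\liminf uR_H(u)/\ell(u)\ge cpy$ a.s. Since $y$ is arbitrary, this ratio tends to infinity. Lemma 3.14(a) gives $uR_B(u)=O(\ell(u))$, so $R_B/R_H\to0$. ∎

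## CHAPTER 4. PURE PROBLEM BASES

In this chapter the basis is pure and $2\le|S|<\infty$. Penalties may now be negative, so reduced weights need not decrease.

### Section I: Plans Using Single Payoffs

Martin's Theorems 4.28 and 4.29 treat two strategies. Their conclusion holds for any finite number.

**Theorem 4.1:** For an SR1a or SR1b plan, a.s. every $s\in S$ has $\limsup_tP_{s,t}=1$ and $\liminf_tP_{s,t}=0$.

*Proof:* The penalties of each strategy are bounded, independent and identically distributed. For SR1a their mean is positive, by the strict form of Jensen's inequality. The SR1b penalties are their positive parts and also have positive mean. So $f_s(n)\to0$ a.s., and Lemma 2.8 applies.

Condition on the history up to the last entry, and restart time there. The reduced weights $Y_s(u)$ are then independent Markov processes. Each jumps from $x$ to $xe^{-a}$ at rate $x$, where $a$ is a fresh penalty.

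We first show that $\{uY_s(u):u\ge1\}$ is tight. Choose $q>0$ with $b=1-\mathbb Ee^{-qa}>0$. The process

$$Y_s(u)^q+b\int_0^uY_s(v)^{1+q}\,dv$$

is a nonnegative local martingale, hence a supermartingale. So $h(u)=\mathbb EY_s(u)^q$ is nonincreasing, and Jensen's inequality gives $bu\,h(2u)^{1+1/q}\le h(u)$. The numbers $z_k=2^{kq}h(2^k)$ therefore satisfy

$$z_{k+1}^{1+1/q}\le2^{q+1}z_k/b,$$

and so are bounded. Thus $u^qh(u)$ is bounded, which proves tightness.

At the midpoint of a holding interval of $Y_s$, the value $uY_s(u)$ is at least half the corresponding standard exponential variable. Hence $\limsup uY_s(u)=\infty$ a.s.

Now condition on the path of $Y_s$, and choose $v_k\to\infty$ with $v_kY_s(v_k)\to\infty$. By independence and tightness, $\sum_{s'\ne s}Y_{s'}(v_k)/Y_s(v_k)\to0$ in probability. It therefore tends to zero a.s. along a subsequence, and $\limsup P_{s,t}=1$. Applying this to another strategy gives $\liminf P_{s,t}=0$. ∎

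### Section II: Plans Using Sample Means

Martin's Theorem 4.31 states that SR3A and SR3B also fail to converge. It rests on her Lemma 4.30, which is justified by analogy with the case of identically distributed increments. Under a sample mean, however, the penalties of a best strategy are dependent and tend to zero. We show that the opposite conclusion holds. We need the following published result.

**Theorem 4.2:** (Strassen, 1964) Let $Z_n$ be the partial sums of independent, identically distributed variables with mean $0$ and variance $\sigma^2\in(0,\infty)$. Let $z_n\in C[0,1]$ interpolate linearly the values

$$z_n(k/n)=Z_k\big/\big(\sigma\sqrt{2n\log\log n}\big).$$

Then a.s. $(z_n)$ is relatively compact. Its set of limit points is the set $\mathcal K$ of absolutely continuous $z$ with $z(0)=0$ and $\int_0^1(z')^2\le1$.

**Lemma 4.3:** For an SR3A or SR3B plan and a strategy with $\rho_s=\rho^*$, a.s.

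$$a_{s,n}=O\Big(\sqrt{\tfrac{\log\log n}{n}}\Big),\qquad \limsup_n\frac{A_s(n)}{\sqrt{n\log\log n}}=\frac{2k_2\sigma_s}{\rho^*+k_1}.$$

*Proof:* Put $Z_n=\sum_{k\le n}(\rho^*-\mu_s(k))$. Let $\phi(z)=z$ for SR3A and $\phi(z)=\max(z,0)$ for SR3B. Taylor's formula gives

$$a_{s,n}=\frac{k_2}{\rho^*+k_1}\,\frac{\phi(Z_n)}n+O(Z_n^2/n^2).$$

By Theorem 4.2, $Z_n=O(\sqrt{n\log\log n})$. This proves the first claim, and shows that the error terms up to $n$ sum to $O(\log n\,\log\log n)$.

Divide $\sum_{k\le n}\phi(Z_k)/k$ by $\sigma_s\sqrt{2n\log\log n}$, and fix $\delta\in(0,1)$. The terms with $k\le\delta n$ contribute $O(\sqrt\delta)$. By equicontinuity, the other terms contribute $\int_\delta^1\phi(z_n(x))\,dx/x+o(1)$. For $z\in\mathcal K$ we have $\int_0^\delta|z(x)|\,dx/x\le2\sqrt\delta$. Letting $\delta\to0$, we find that the upper limit of the normalized sum is

$$\sup_{z\in\mathcal K}\int_0^1\phi(z(x))\,\frac{dx}x .$$

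This integral is at most $\int_0^1|z'(x)|\log(1/x)\,dx$, which is at most $\sqrt2$ by Cauchy–Schwarz. Equality holds for $z'(x)=\log(1/x)/\sqrt2$. The second claim follows. ∎

**Theorem 4.4:** An SR3A or SR3B plan converges a.s. to $H=\{s:\rho_s=\rho^*\}$. If $H$ consists of one strategy $s^*$, then a.s. for every $s\ne s^*$,

$$\limsup_{t\to\infty}\frac{w(s,t)}{\sqrt{t\log\log t}}=\frac{2\sigma_{s^*}}{(\rho^*+k_1)\,\log\dfrac{\rho^*+k_1}{\rho_s+k_1}}.$$

*Proof:* For $s\in B$, the strong law gives

$$a_{s,n}\to\delta_s=k_2\log\frac{\rho^*+k_1}{\rho_s+k_1}>0 .$$

Together with Lemma 4.3, this shows that every strategy has $f_s(n)\le1$ infinitely often. So Lemma 2.8 applies, and every strategy is used infinitely often.

Condition on the payoffs. For $T_s(n-1)\le u<T_s(n)$,

$$\sum_{k<n}E_{s,k}\frac{f_s(n)}{f_s(k)}\le uX_s(u)\le\sum_{k\le n}E_{s,k}\frac{f_s(n)}{f_s(k)}.$$

By Borel–Cantelli, a.s. $k^{-2}\le E_{s,k}\le2\log k$ for all large $k$.

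Let $s\in B$. Then $f_s(n)/f_s(k)\le Ce^{-\delta_s(n-k)/2}$, so $uX_s(u)=O(\log n)$. Also $u\ge E_{s,n-1}/f_s(n-1)$, which gives $n=O(\log u)$. Hence $uX_s(u)=O(\log\log u)$.

Let $s\in H$, and put $l=\lfloor n^{1/3}\rfloor$. By Lemma 4.3, $f_s(n)/f_s(k)\to1$ uniformly for $n-l\le k<n$. Chernoff's bound and Borel–Cantelli give $\sum_{k=n-l}^{n-1}E_{s,k}\ge l/2$ for all large $n$. So eventually $uX_s(u)\ge l/4$. The penalties are bounded, so $u<T_s(n)$ gives $\log u=O(n)$. Hence $uX_s(u)\ge c(\log u)^{1/3}$ for some $c>0$ and all large $u$.

Both estimates persist, with other constants, when time is shifted and rescaled. Thus $R_B/R_H\to0$, and the plan converges to $H$.

Finally, let $H=\{s^*\}$. For $s\ne s^*$, Lemma 2.9 gives

$$(\delta_s+o(1))\,w(s,t)=\bar A_{s^*}(w(s^*,t))+O(\log t).$$

The upper limit in Lemma 4.3 is unchanged when $A_{s^*}$ is replaced by its running maximum. It follows that $w(s,t)=o(t)$ for every $s\ne s^*$, so $w(s^*,t)\sim t$. Since $w(s^*,t)$ takes every positive integer value, Lemma 4.3 gives the stated constant. ∎

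## CHAPTER 5. CONCLUSIONS

Theorem 3.9 decides, for every finite deterministic basis, whether an SR1 plan converges to a given set almost surely, with intermediate probability, or with probability zero. The arena hypothesis is much stronger than necessary. Against uniformly inferior strategies, summability of the shortfalls can be replaced by the following conditions.

| Setting | Sufficient shortfall | Source |
|---|---|---|
| $S$ finite | $o(1/\log n)$, sharp | Corollary 3.12 |
| $S$ infinite, finitely many good strategies | $o(n^{-1/(3+\theta)})$, sharp | Theorem 3.15(b) |
| Independent draws, good strategies of positive mass | $o(1)$ | Theorem 3.15(c) |

With random payoffs, plans using single observations oscillate (Theorem 4.1), while plans using sample means converge (Theorem 4.4).

For infinite $S$ we have obtained a necessary and sufficient condition only when $H$ is finite and its complement is uniformly inferior. A test for arbitrary infinite bases remains to be found.

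## APPENDIX A

*Proof of Lemma 3.5:* We omit the subscript $s$. In (a) and (b), let $m(n-1)\le u<m(n)$ and put $y=u\,r(u)=uf(n)$.

(a) If $u\ge1$, then $n\ge2$, and $y\ge f(n)/f(n-1)\ge\beta$.

(b) Let $z>y$ and $x=z/u$. Every $k$ with $f(k)\ge x$ is less than $n$, so $\sum_{f(k)\ge x}1/f(k)\le u$. The event $X(6u)\ge x$ requires $\sum_{f(k)\ge x}E_k/f(k)>6u$. Apply Chernoff's bound with parameter $x/2$, using $(1-a)^{-1}\le e^{2a}$ for $0\le a\le1/2$. This gives

$$\mathbb P\{uX(6u)\ge z\}\le e^{-3ux}e^{ux}=e^{-2z}.$$

Hence

$$\mathbb E\,e^{uX(6u)}\le e^y+\int_y^\infty e^{-z}\,dz\le e^{y+1}.$$

For $u\ge1$ this is at most $e^{2y/\beta}$, by (a). For $u<1$ we have directly $uX(6u)\le u=y$. The first inequality follows.

For the second, put $p=\mathbb P\{T(n)\le u/4\}$. For every $\lambda>0$,

$$p\le e^{\lambda u/4}\prod_{k\le n}\big(1+\lambda/f(k)\big)^{-1}.$$

Taking $\lambda=1/u$ and using $m(n)>u$ gives $p\le e^{1/4}/2<2/3$. Taking $\lambda=f(n)$ and using $1+a\ge e^{a/2}$ on $[0,1]$ gives $p\le e^{-y/4}$.

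When $T(n)>u/4$ we have $X(u/4)\ge f(n)$. Therefore

$$\mathbb E\,e^{-uX(u/4)}\le p+(1-p)e^{-y}.$$

For $y\le8$ the right side is at most $1-(1-e^{-y})/3\le1-y/27\le e^{-y/27}$. For $y\ge8$ it is at most $2e^{-y/4}\le e^{-y/8}$. This proves the second inequality.

(c) The claim is immediate unless $h(u)\to0$. In that case the hypothesis forces $f(n)\to0$.

For $k\ge1$ let $n_k$ be the first index with $f(n_k)\le\beta^k$. By (3.1), $f(n_k)>\beta^{k+1}$, so the $n_k$ are distinct. Put

$$\tau_k=\inf\{u:h(u)\le\beta^{k+1}\}.$$

These numbers are finite, nondecreasing, and tend to infinity.

If $E_{n_k}>\beta^k\tau_k$, then $T(n_k)>\tau_k$. Just after time $\tau_k$ we then have $X(u)\ge f(n_k)>h(u)$. By hypothesis this a.s. happens for only finitely many $k$. The events $E_{n_k}>\beta^k\tau_k$ are independent, so the second Borel–Cantelli lemma gives

$$\sum_ke^{-\beta^k\tau_k}<\infty .$$

In particular $\beta^k\tau_k\ge1$ for large $k$. For $u<\tau_{k+1}$ we have $h(u)>\beta^{k+2}$. So for large $k$,

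$$\int_{\tau_k}^{\tau_{k+1}}e^{-\beta^{-2}u\,h(u)}\,\frac{du}u\le\frac1{\tau_k}\int_{\tau_k}^\infty e^{-\beta^ku}\,du\le e^{-\beta^k\tau_k}.$$

Summing over $k$ completes the proof. ∎
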